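# Estimating Multiple Concurrent Processes with Few Activity Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the profile maximum likelihood (PML) estimator of the parameter multiset of concurrent Poisson or Bernoulli processes.** Let $N$ be the expected number of events. Acharya, Das, Jafarpour, Orlitsky and Pan showed that when some estimator has accuracy $\epsilon$ and error probability $\delta$, PML has accuracy $2\epsilon$ and error probability at most about $\delta e^{4\sqrt N}$. Later work on distribution estimation brought the exponent down to $N^{1/3+o(1)}$, which is tight in the worst case.

For every fixed $c>0$, we prove the bound $\delta^{1-c}N^{O(r+\log\log N)}$, where $r$ counts the statistically distinct activity levels of the true multiset. The estimator need not know $r$, and the multisets over which it maximizes are arbitrary. We also show that the exponent $r\log N$ has the optimal order for $\log\log N\le r\le N^{1/3-\Omega(1)}$.

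For Bernoulli processes with parameter sum at most $S$, observed at $n$ instants, the optimal exponent is therefore $\Theta(\sqrt{n\log S})$ whenever $n^{1/2+\Omega(1)}\le S\le e^{n/\log^2 n}$. The original exponent was $4\sqrt{nS}$.

## I. Introduction

When many users generate events side by side, an operator often needs only the collection of their activity rates, and not which rate belongs to whom. PML competes with every other estimator of this collection, under every distance, at the price of a factor in the error probability. We show that this factor is controlled by the number of different activity levels present. For a given number of levels, its exponent is nearly logarithmic in the total traffic.

### A. Notation and problem definition

In the Poisson model the unknown multiset is $\Lambda=(\lambda_1,\dots,\lambda_k)$, and process $i$ produces a $\mathrm{poi}(t\lambda_i)$ count in time $t$. In the Bernoulli model it is $B=(\theta_1,\dots,\theta_k)$, and process $i$ produces a binomial$(n,\theta_i)$ count. The counts are independent, and $k$ is finite but unknown. We observe the *profile* $\overline\varphi$, the multiset of positive counts, and write $\Lambda(\overline\varphi)$ for its probability. Let $S_\Lambda=\sum_i\lambda_i$. Unless a model is specified, statements about $\Lambda$ and $t$ also apply to $B$ and $n$.

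A distance $D$ is symmetric and satisfies the triangle inequality. A possibly randomized estimator $Q$ is *$(\epsilon,\delta)$-accurate* on a class $\mathcal L$ if $\Pr(D(\Lambda,Q_{\overline\varphi})\ge\epsilon)\le\delta$ for all $\Lambda\in\mathcal L$. The *overlap* of $\Lambda$ and $\Lambda'$ is $\sum_{\overline\varphi}\min(\Lambda(\overline\varphi),\Lambda'(\overline\varphi))$.

For nonnegative functions we write $a\wedge b=\min(a,b)$, $\|a\|=\sum_x a(x)$ and $f^{\otimes m}(x)=\prod_{l\le m}f(x_l)$. Logarithms are natural.

### B. Profile maximum likelihood (PML) estimators

The PML estimator [16] over $\mathcal L$ is a maximizer $\hat\Lambda_{\mathcal L,\overline\varphi}$ of $\Lambda(\overline\varphi)$ over $\Lambda\in\mathcal L$. Acharya et al. [1] proved that if an $(\epsilon,\delta)$-accurate estimator exists, then in both models
$$\Pr\big(D(\Lambda,\hat\Lambda_{\mathcal L,\overline\varphi})\ge2\epsilon\big)\le\delta e^{4\sqrt{tS_\Lambda}}+e^{-tS_\Lambda/3}.\tag{1}$$

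Later work treats $N$ samples from a distribution, a close relative of the Poisson model. The argument was applied to symmetric properties in [2]. Han and Shiragur [11] improved the bound to $\delta^{1-c}\exp(O(N^{1/3+c}))$, and Han [8] showed that $1/3$ cannot be lowered in the worst case. Hao and Orlitsky [12] gave an instance-dependent bound. Up to logarithmic factors, its exponent is the profile entropy, or equivalently the typical number of distinct counts.

For Bernoulli processes, Vinayak et al. [18] analyzed a different estimator, the maximum likelihood i.i.d. mixture, under Wasserstein distance. We know of no published improvement of (1) in that model.

### C. Activity levels

Fix any $N\ge\max(16,tS_\Lambda)$ and put $L=\log N$. Let $\nu_i=t\lambda_i$ in the Poisson model and $\nu_i=n\min(\theta_i,1-\theta_i)$ in the Bernoulli model. The *level* of process $i$ is $\lfloor\sqrt{\nu_i/L}\rfloor$. Similar quadratic grids appear in [9], [12]. Define
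$$r=\text{number of distinct levels in }\Lambda,\qquad d=d_N(\Lambda)=(r+\log L)\,L .$$

Clearly $r$ is at most the number of distinct parameters. Since $L\sum_{j<r}j^2\le N$, and $\nu_i\le n$ for Bernoulli processes,
$$r\le1+(3N/L)^{1/3},\qquad\text{and in the Bernoulli model also}\quad r\le1+\sqrt{n/L}.\tag{2}$$

**Example 1.** Take $N^{1/3}$ Poisson processes, each with mean count $N^{2/3}$. About $N^{1/3}$ distinct counts appear, so the exponents of [11] and [12] are both at least $N^{1/3-o(1)}$. Here $r=1$ and $d=O(\log N\log\log N)$. □

**Example 2.** Take any Bernoulli multiset with $S_B=n^{11}$. The exponent in (1) is $4n^6$, and the cube root of $N=nS_B$ is $n^4$. By (2), $d=O(\sqrt{n\log n})$. □

### D. Summary of main results

Theorem 11 shows that, for every $c\in(0,1)$, the right side of (1) can be replaced by
$$\delta^{1-c}e^{Cd},$$
where $C$ depends only on $c$. Only the true multiset enters $d$. The exponent is never more than $O(N^{1/3}\log^{2/3}N)$, and in the examples above it is far smaller.

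Theorem 14 gives a lower bound of order $r\log N$ on the exponent. Together the two theorems show that the optimal Bernoulli exponent is $\Theta(\sqrt{n\log S})$ over a wide range (Corollary 15). Section IV gives consequences for distribution estimation and for the observation time that PML needs.

As in [11], $\delta$ is raised to the power $1-c$, so (1) can remain the smaller bound when $\delta$ is extremely small. The lower bound concerns the worst multiset with given $r$ and $N$, not each individual multiset. We do not determine whether the term $\log L$ in $d$ is needed.

## II. Competitive estimation guarantees for the PML estimator

The proof of (1) bounds the overlap of two multisets from below by the contribution of one profile. We show that the overlap is much larger, first for counts in a short interval and then for whole profiles. In this section $C$ denotes constants that may change from line to line. They depend only on two parameters, $q$ and $\alpha$, which are eventually fixed in terms of $c$.

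Profile likelihoods are built from permanents, so we start with these.

**Fact 3.** *Every doubly stochastic $m\times m$ matrix $A$ has $\operatorname{per}A\ge m!/m^m$ [6], [7]. Every positive square matrix can be made doubly stochastic by scaling its rows and columns [17].* □

We also use Taylor's theorem in the form
$$\Big|e^{-w}\sum_{i<j}\frac{w^i}{i!}-1\Big|\le \frac{e^{|w|}|w|^j}{j!}\le2^{-j}\qquad(|w|\le V/4,\ j\ge3V).\tag{3}$$

For positive semidefinite matrices, part (a) of the next lemma and its Gaussian proof are due to Han and Niles-Weed [10]. Bounding spectral gaps by grouping similar rows is an idea of Liang and Han [15]. Matrix scaling was applied to PML in [3].

**Lemma 4.** *(a) If $A$ is an $m\times m$ doubly stochastic matrix with singular values $1=\sigma_1\ge\sigma_2\ge\cdots$, then $\frac{m^m}{m!}\operatorname{per}A\le\prod_{j\ge2}(1-\sigma_j)^{-1}$.*

*(b) Let $\Pi_{il}=u_iv_le^{y_ix_l}$ be a positive $m\times m$ matrix with column sums one. Suppose that the $x_l$ and the $y_i$ lie in two intervals whose lengths have product at most $V$, where $V\ge1$. Then $\frac{m^m}{m!}\operatorname{per}\Pi\le e^{CV}$.*

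*Proof.* (a) Let $A=U\Sigma W^\top$ be a singular value decomposition and $g$ a standard complex Gaussian vector. Put $\xi=U\Sigma^{1/2}g$ and $\xi'=W\Sigma^{1/2}g$. Wick's formula and the AM–GM inequality give
$$\operatorname{per}A=\mathbb E\prod_i\xi_i\overline{\xi_i'}\le m^{-m}\,\mathbb E\Big(\sum_j\sigma_j|g_j|^2\Big)^m=\frac{m!}{m^m}\sum_{a_1+\dots+a_m=m}\ \prod_j\sigma_j^{a_j}.$$
Since $\sigma_1=1$, the last sum is at most the stated product.

(b) Write $\Pi_{il}=u'_iA_{il}v'_l$ with $A$ doubly stochastic. Then $1=v'_l\sum_iu'_iA_{il}\ge v'_l\prod_i(u'_i)^{A_{il}}$. Multiplying over $l$ gives $\prod_i u'_i\prod_l v'_l\le1$, so $\operatorname{per}\Pi\le\operatorname{per}A$.

After redefining $v$, we have $A_{il}=v_le^{y_ix_l-\psi(y_i)}$, where $\psi(y)=\log\sum_lv_le^{yx_l}$. This function is convex, and its derivative lies in the $x$-interval. Given $j\ge1$, cut the $y$-interval into $j$ equal parts. Cut it again where $\psi'$ crosses the points that divide the $x$-interval into $j$ equal parts. This splits the rows into at most $2j-1$ groups, and within a group
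$$\sum_l\sqrt{A_{il}A_{i'l}}\ge\exp\big(-\tfrac14(y_i-y_{i'})(\psi'(y_i)-\psi'(y_{i'}))\big)\ge e^{-V/(4j^2)}.$$

Let $w$ sum to zero on every group $G$, and put $A_{Gl}=\sum_{i\in G}A_{il}$. Then
$$\begin{aligned}\|w\|_2^2-\|A^\top w\|_2^2&=\sum_l\min_a\sum_iA_{il}(w_i-a)^2\\&\ge\frac12\sum_G\sum_{i,i'\in G}(w_i-w_{i'})^2\sum_l\frac{A_{il}A_{i'l}}{A_{Gl}}\ \ge\ e^{-V/(2j^2)}\|w\|_2^2.\end{aligned}$$
The first inequality minimizes separately in each group. The second uses Cauchy–Schwarz and $\sum_lA_{Gl}=|G|$. Hence $1-\sigma_{2j}\ge\frac12e^{-V/(2j^2)}$, and the singular values of index at most $3V+1$ contribute at most $e^{CV}$ to the product in (a).

For the others, center both intervals and apply (3) to $e^{y_ix_l}$. For $j\ge3V$ this gives a matrix of rank at most $j$ that differs from $A$ entrywise by at most $2^{-j}A$. Thus $\sigma_{j+1}\le2^{-j}$, and these singular values contribute a constant. □

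**Definition 5.** Fix an integer $q\ge8$ and put $\gamma=2/q$. For nonnegative functions $a,b$ let
$$\Gamma(a,b)=\|a\wedge b\|^{1-2\gamma}\|a\|^\gamma\|b\|^\gamma .$$
This is nondecreasing, homogeneous of degree one, and jointly concave.

Given a finite set $I\subset\mathbb R$, a positive function $h$ on $I$ and an interval $Y$, a *permanent function* on $I^m$ is a positive multiple of $x\mapsto\operatorname{per}\big(h(x_l)e^{y_ix_l}\big)_{i,l}$ with all $y_i\in Y$. □

Step 2 of the next proof adapts the injection that Jerrum and Sinclair [14] used for matchings.

**Lemma 6.** *Let $V\ge\max(1,\log m,\operatorname{diam}I\cdot\operatorname{diam}Y)$. For any permanent functions $a,b$ on $I^m$ there is a distribution $f$ on $I$ such that*
$$a\wedge b\le e^{CV}\,\Gamma(a,b)\,f^{\otimes m}\quad\text{pointwise},$$
*and $f(z)^q$ is a positive combination of functions $h(z)^qe^{qyz}$ with $y\in Y$.*

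*Proof.* Let $y_i$ and $y'_i$ be the parameters of $a$ and $b$. For $s\in[1/q,1-1/q]$ put $\zeta(s)=\|a^{1-s}b^s\|$ and $R_s=a^{1-s}b^s/\zeta(s)$.

*Step 1: comparison with a product distribution.* For positive weights with $\prod_iw_i=\prod_iw'_i=1$, let
$$g(z)=h(z)\sum_iw_ie^{y_iz},\qquad g'(z)=h(z)\sum_iw'_ie^{y'_iz}.$$
Choose the weights to minimize $\|g^{1-s}g'^s\|$. This is possible because the sublevel sets are compact. Let $f_s$ be the distribution proportional to $g^{1-s}g'^s$. When $qs$ is an integer, $f_s^q$ has the required form.

Put $\pi(i|z)=w_ih(z)e^{y_iz}/g(z)$, and define $\pi'$ likewise. Stationarity gives
$$\sum_zf_s(z)\pi(i|z)=\sum_zf_s(z)\pi'(i|z)=1/m\quad\text{for all }i.$$
Since $\pi'(i|z)$ varies by a factor of at most $e^V$ with $z$, it follows that $e^{-V}\le m\pi'(i|z)\le e^V$.

Let $\tilde a(x)=\frac{m^m}{m!}\operatorname{per}(\pi(i|x_l))$, and define $\tilde b$ from $\pi'$ in the same way. By Lemma 4 both are at most $K=e^{CV}$. The matrix $A_{ij}=m\sum_zf_s(z)\pi(i|z)\pi'(j|z)$ is doubly stochastic. Taking expectations under $f_s^{\otimes m}$, expanding both permanents and using Fact 3,
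$$\mathbb E\,\tilde a\tilde b=\tfrac{m^m}{m!}\operatorname{per}A\ge1.$$

Put $\rho=\tilde a^{1-s}\tilde b^s/K$ and $\chi=\tilde a\tilde b/K^2$. Then $\rho^q\le\chi\le\rho\le1$ and $\mathbb E\chi\ge K^{-2}$. The distribution $R_s$ is proportional to $\rho f_s^{\otimes m}$. Let $R_s^*$ be the distribution proportional to $\chi f_s^{\otimes m}$. With Jensen's inequality we obtain, for every event $G$,
$$R_s\le K^2f_s^{\otimes m},\qquad \big(R_s(G)/K^2\big)^q\le R_s^*(G)\le K^2R_s(G).\tag{4}$$

*Step 2: the set where $a$ and $b$ are comparable.* Let $H=\{x:|\log(b(x)/a(x))|\le V\}$. We claim that
$$R_s^*(b\ge a)\,R_s^*(b<a)\le m^2e^{4V}R_s^*(H).\tag{5}$$
On permutation-invariant events, $R_s^*$ agrees with the $x$-marginal of the distribution on configurations $(\tau,x)$, with $\tau$ a permutation of $[m]$, whose weights are
$$\prod_if_s(x_i)\,\pi(i|x_i)\,\pi'(\tau(i)|x_i).$$

Take $(\tau,x)$ with $b(x)\ge a(x)$ and $(\tau',x')$ with $b(x')<a(x')$. List the indices along the cycles of $\tau^{-1}\tau'$, starting each cycle at its least element and ordering the cycles by these elements. In this order, exchange $(\tau(i),x_i)$ with $(\tau'(i),x'_i)$, one index at a time. The product of the two weights does not change.

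Changing one coordinate changes $\log(b/a)$ by at most $V$. Stop when the first configuration first has $b<a$. It then lies in $H$. Let $i_1$ be the last index exchanged and $i_0$ the first index of its cycle. Swap the $\tau$-entry at $i_1$ in the first configuration with the $\tau$-entry at $i_0$ in the second. Both now contain permutations, and the product of weights has changed by a factor of at most $e^{4V}$.

The result and $(i_0,i_1)$ determine the original pair. Indeed, undoing the last swap reveals the union of the matchings $\tau$ and $\tau'$, and hence the cycles and their order. The first configuration then holds $\tau'(i_0)$ at $i_0$, which orients the current cycle. So the set of exchanged indices is known. Summing over pairs proves (5).

*Step 3: the choice of $s$.* By (4), $a\wedge b\le a^{1-s}b^s\le K^2\zeta(s)f_s^{\otimes m}$. It remains to find a multiple of $1/q$ in $[1/q,1-1/q]$ at which $\zeta\le e^{CV}\Gamma(a,b)$.

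If $R_{1/q}(b\ge a)\ge\frac12$, Hölder's inequality gives
$$\zeta(1/q)\le2\|a\wedge b\|^{1-1/q}\|b\|^{1/q}\le2\Gamma(a,b).$$
The case $R_{1-1/q}(b<a)\ge\frac12$ is symmetric.

Otherwise, by continuity, some $s$ has $R_s(b\ge a)=\frac12$. Then (4) and (5) give $R_s(H)\ge e^{-CV}$. On $H$ we have $a^{1-s}b^s\le e^V(a\wedge b)$, so $\zeta(s)\le e^{CV}\|a\wedge b\|$. By symmetry assume $s\le\frac12$, and round $s$ up to a multiple $s'$ of $1/q$. Then $s'=(1-u)s+u$ with $0\le u\le\gamma$, and
$$\zeta(s')\le\zeta(s)^{1-u}\|b\|^u\le e^{CV}\Gamma(a,b).\qquad\square$$

We now return to the processes. A count with mean $\mu$ has probabilities $p(z)\propto h(z)e^{yz}$. In the Poisson model $h(z)=1/z!$ and $y=\log\mu$. In the Bernoulli model, for $0<\mu<n$, we have $h(z)=\binom nz$ and $y=\log\frac{\mu}{n-\mu}$. We discard zero parameters and write $p^+$ for $p$ conditioned on a positive count.

**Definition 7.** Let $T=\lfloor3N\rfloor$ and $\eta=N^{-3q}$. Let $\mathcal X$ be the set of possible counts in $\{1,\dots,T\}$. Put $\bar z=z$ in the Poisson model and $\bar z=\min(z,n-z)$ in the Bernoulli model.

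The *break points* are $0$, the powers $1,2,4,\dots$ below $L$, and $L,4L,9L,\dots$. Partition $\mathcal X$ into *cells* according to the largest break point not exceeding $\bar z$ and, in the Bernoulli model, according to whether $z\le n/2$. A parameter is *near* a cell if $p^+(z)\ge\eta$ for some $z$ in the cell. □

**Lemma 8.** *For every cell $I$ with at least two points, the values $y$ of all parameters near $I$ lie in an interval $Y_I$ with $\operatorname{diam}I\cdot\operatorname{diam}Y_I\le CL$. At most $C(r+\log L)$ cells are near some parameter of $\Lambda$.*

*Proof.* Suppose $\bar z\ge2$ and $p^+(z)\ge\eta$. We have $p(z)\le\mu^z/z!$ and $1-p(0)\ge\min(\mu,1)/2$. These force $\mu\ge\eta$, and hence $p(z)\ge\eta^2/2$.

Let $\kappa(z,\mu)=z\log(z/\mu)-z+\mu$. The Chernoff bound gives $\kappa(z,\mu)\le CL$, and in the Bernoulli model also $\kappa(n-z,n-\mu)\le CL$. We use the elementary inequalities
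$$\kappa(z,\mu)\ge(\sqrt z-\sqrt\mu)^2,\qquad\kappa(z,\mu)\ge\tfrac z3\min(w^2,|w|),\quad w=\log(\mu/z).$$
By the first, $\sqrt{\bar z/L}$ is within $C$ of the parameter's level. Only $O(\log L)$ cells have $\bar z<L$, so the second claim follows.

A cell with at least two points has a break point $z_0\ge2$ and diameter at most $3\min(z_0,\sqrt{Lz_0})$. By the second inequality, $y$ is within $C(\sqrt{L/z_0}+L/z_0)$ of $\log z$, or of $\log\frac z{n-z}$ in the Bernoulli model. These functions vary by at most $6\sqrt{L/z_0}$ on the cell. Multiplying by the diameter proves the first claim. □

Let $P$ and $P'$ be the laws, under $\Lambda$ and $\Lambda'$, of the sequence $X$ of positive counts listed in uniformly random order. They have the same likelihood ratio and overlap as the profiles. For a positive function $f$ on $\mathcal X$, define a distribution on finite sequences by
$$\mathrm{poi}_f(x_1,\dots,x_m)=\frac{e^{-\|f\|}}{m!}\prod_lf(x_l).$$
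For a linear space $\mathcal E$ of functions on $\mathcal X$, let $\mathcal F(\mathcal E)=\{f>0:f^q\in\mathcal E\}$.

**Lemma 9.** *Given $\Lambda$, there is a space $\mathcal E$ of dimension at most $Cd$ such that, for every $\Lambda'$ and every sequence $x$ over $\mathcal X$ with sum at most $T$,*
$$\min(P(x),P'(x))\le e^{Cd}\,\|P\wedge P'\|^{1-2\gamma}\sup_{f\in\mathcal F(\mathcal E)}\mathrm{poi}_f(x).$$

*Proof.* Take $V=CL$ at least as large as $\log T$ and the bound on $\operatorname{diam}I\cdot\operatorname{diam}Y_I$ in Lemma 8. For one-point cells put $Y_I=\{0\}$. Let $y_I$ be the midpoint of $Y_I$. Let $\mathcal E$ be spanned by the constants and the functions
$$\mathbf 1_I(z)\,h(z)^qe^{qy_Iz}z^j,\qquad 0\le j<\lceil3qV\rceil,$$
where $I$ ranges over the cells near a parameter of $\Lambda$. By Lemma 8, $\dim\mathcal E\le Cd$.

Let $x$ have length $m\le T$, and assume $P(x),P'(x)>0$. For sequences $x'$ of this length,
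$$P(x')=\sum_\iota w(\iota)\prod_lp^+_{\iota(l)}(x'_l).$$
Here $\iota$ ranges over ordered lists of $m$ distinct processes, and $w(\iota)$ is the probability that $\iota$ is the randomly ordered list of active processes. Thus $w(\iota)$ does not depend on the order, and $\sum_\iota w(\iota)\le1$.

Call position $l$ of a term *remote* if process $\iota(l)$ is not near the cell of $x'_l$. Let $P_O$ collect the terms whose set of remote positions is $O$. Since $\sum_OT^{-|O|}\le e$, some $O$ has $P(x)\le eT^{|O|}P_O(x)$. Choose $O'$ likewise for $P'$, and put $U=O\cup O'$ and $m'=m-|U|$.

Let $m_I$ count the entries of $x$ that lie in cell $I$ at positions outside $U$. Let $a$ and $b$ be the restrictions of $P_O$ and $P'_{O'}$ to the sequences that agree with $x$ on $U$ and have the same numbers $m_I$. Each remote position contributes a factor below $\eta$, so $\|a\|\le\eta^{|O|}$ and $\|b\|\le\eta^{|O'|}$. Since $\eta^\gamma=N^{-6}\le T^{-3}$,
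$$\Gamma(a,b)\le\|P\wedge P'\|^{1-2\gamma}\,T^{-3(|O|+|O'|)}.\tag{6}$$

Every cell with $m_I>0$ is near a parameter of $\Lambda$, because $a(x)>0$. The products below range over these cells. Group the terms of $a$ by $\iota|_U$ and by the set of remaining processes assigned to each cell. Each nonzero group is a constant times $\prod_Ia_I$, where $a_I$ is a permanent function of the subsequence outside $U$ that lies in $I$. Hence $a/a(x)$ is a convex combination of such products, with every factor normalized to equal one at $x$. The same holds for $b/b(x)$.

By monotonicity, homogeneity and concavity, some pair of these products satisfies
$$\frac{\Gamma(a,b)}{\min(a(x),b(x))}\ge\Gamma\Big(\prod_Ia_I,\prod_Ib_I\Big)\ge\frac{m'!}{\prod_Im_I!}\prod_I\Gamma(a_I,b_I).$$
The multinomial coefficient counts the assignments of positions to cells.

Apply Lemma 6 in each cell to obtain $f_I$, and put $g=\sum_Im_If_I$. Using $m_I!\le em_I(m_I/e)^{m_I}$ and the bound on the number of cells,
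$$\min(a(x),b(x))\le e^{Cd}\,\Gamma(a,b)\,\frac{e^{-m'}}{m'!}\prod_{l\notin U}g(x_l).\tag{7}$$

By (3), applied with $qV$ after centering $I$ and $Y_I$, some $F\in\mathcal E$ has $g^q\le F\le(1+1/T)g^q$. Then $f=(F+T^{-q})^{1/q}$ lies in $\mathcal F(\mathcal E)$, with $f\ge\max(g,1/T)$ and $\|f\|\le m'+2$. Therefore
$$\frac{e^{-m'}}{m'!}\prod_{l\notin U}g(x_l)\le e^2T^{2|U|}\mathrm{poi}_f(x).$$
Combine this with (6), (7) and $\min(P(x),P'(x))\le eT^{|O|+|O'|}\min(a(x),b(x))$. The powers of $T$ multiply to at most one. □

We next bound the supremum without losing a logarithmic factor. We compare the maximum with an average over a shrunken copy of the parameter set, a device familiar from universal portfolios [5].

**Lemma 10.** *For every $\alpha\in[\frac12,1)$ and every linear space $\mathcal E$,*
$$\mathbb E\sup_{f\in\mathcal F(\mathcal E)}\Big(\frac{\mathrm{poi}_f(X)}{P(X)}\Big)^{\alpha}\le e^{C(1+\dim\mathcal E)}.$$
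*Here and in the proof, $X\sim P$ and expectations are restricted to the event that all entries of $X$ lie in $\mathcal X$.*

*Proof.* Put $f_0(z)=\sum_ip_i(z)+1/|\mathcal X|$. Independence and $1+w\le e^w$ give, for every $\psi\ge0$,
$$\mathbb E\prod_l\psi(X_l)\le\exp\Big(1+\sum_zf_0(z)(\psi(z)-1)\Big).\tag{8}$$

Let $\phi(w)=(1+w)^{1/q}$. Every $f\in\mathcal F(\mathcal E)$ equals $f_0\phi(v)$ for a function $v>-1$ in the span of $\mathcal E/f_0^q$ and the constants. This span has dimension $J\le1+\dim\mathcal E$. For any $v>-1$ in it, put $Z_v=\mathrm{poi}_{f_0\phi(v)}(X)/P(X)$ and
$$\ell(v)=\log\frac{Z_v}{Z_0}=\sum_l\log\phi(v(X_l))-\sum_zf_0(z)\big(\phi(v(z))-1\big).$$
Let $\omega(w)=\min(w^2,|w|^{1/q})$ and $\Delta(v)=\sum_zf_0(z)\omega(v(z))$. Then $\sqrt\Delta$ is subadditive, and $\Delta(sv)\le s^{1/q}\Delta(v)$ for $s\in[0,1]$.

We have $(\sqrt\phi-1)^2\ge\omega/C$ on $(-1,\infty)$ and $\phi+1/\phi-2\le C\omega$ on $(-\frac12,\infty)$. So (8) gives
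$$\mathbb Ee^{\ell(v)}\le e,\qquad\mathbb Ee^{\ell(v)/2}\le e^{1-\Delta(v)/C},\qquad\mathbb Ee^{-\ell(u)}\le e^{1+C\Delta(u)}\quad(u>-\tfrac12).\tag{9}$$
Also $\mathbb EZ_v\le1$, and $\mathbb EZ_v^{1/2}\le(\mathbb Ee^{\ell(v)/2})^{1/2}$ by Cauchy–Schwarz, because $\mathbb E\sqrt{Z_vZ_0}\le1$. Interpolating between these two bounds, there is $c_1=c_1(q,\alpha)>0$ with
$$\mathbb EZ_v^{\alpha'}\le e^{1-c_1\Delta(v)}\qquad\big(\tfrac12\le\alpha'\le\tfrac{1+\alpha}2\big).\tag{10}$$

Let $\tau>0$ be small. Until $\tau$ is fixed, $C$ does not depend on it. For real $u,v>-1$,
$$\phi((1-\tau)v+\tau u)-(1-\tau)\phi(v)-\tau\phi(u)\le C\tau^{1/q}(\omega(u)+\omega(v)).\tag{11}$$
For $|u|,|v|\le\frac12$ this is Taylor's theorem. Otherwise it follows from $\phi((1-\tau)v+\tau u)\le\phi(v)+\tau^{1/q}\phi(u)$.

Let $\mathcal K_R=\{v>-1:\Delta(v)\le R\}$, a bounded subset of the span with nonempty interior. Fix $v\in\mathcal K_R$, draw $u$ uniformly from $\frac12\mathcal K_R$, and put $v'=(1-\tau)v+\tau u$. Then $v'\in\mathcal K_{4R}$. Since $4^{-q}\mathcal K_{4R}\subset\mathcal K_R$, the density of $v'$ is at most $(2\cdot4^q/\tau)^J$ times the uniform density on $\mathcal K_{4R}$. Moreover, if $\Delta(v)>R/4$, then
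$$\sqrt{\Delta(v')}\ge\big(\tfrac12-2\tau^{1/(2q)}\big)\sqrt R\ge\sqrt R/4 .$$

Concavity of $\log\phi$ and (11) give $\ell(v')\ge(1-\tau)\ell(v)+\tau\ell(u)-C\tau^{1/q}R$. With $s=\alpha\tau/(1-\tau)$ and $\alpha'=\alpha/(1-2s)$, this yields
$$Z_v^\alpha\le e^{C\tau^{1/q}R}\,\big(Z_{v'}^{\alpha'}\big)^{1-2s}\big(e^{\ell(v')}\big)^s\big(e^{-\ell(u)}\big)^s.$$
Suppose $\Delta(v)>R/4$. Average over $u$ and apply Hölder's inequality. Use the density bound to replace the first two averages by uniform averages over $\mathcal K_{4R}$, keeping the indicator of $\Delta\ge R/16$ in the first. The result no longer depends on $v$. Taking expectations, with Hölder's inequality, (9) and (10), we get
$$\mathbb E\sup_{v\in\mathcal K_R\setminus\mathcal K_{R/4}}Z_v^\alpha\le(2\cdot4^q/\tau)^J\exp\big(1+C\tau^{1/q}R-c_1R/32\big).$$
The same argument bounds the supremum over all of $\mathcal K_1$, without the negative term. Fix $\tau$ small enough that also $C\tau^{1/q}\le c_1/64$, and sum over $R=4,4^2,\dots$. □

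The main theorem follows from the last two lemmas.

**Theorem 11.** *For every $c\in(0,1)$ there is $C$ such that the following holds in both models. Let $\overline\varphi\sim\Lambda$, $N\ge\max(16,tS_\Lambda)$, $d=d_N(\Lambda)$ and $\beta,\delta\in(0,1]$. Except with probability at most $\beta^{-1}\delta^{1-c}e^{Cd}$, every multiset $\Lambda'$ with $\Lambda'(\overline\varphi)\ge\beta\Lambda(\overline\varphi)$ has overlap greater than $2\delta$ with $\Lambda$.*

*In particular, if $\Lambda\in\mathcal L$ and some estimator is $(\epsilon,\delta)$-accurate on $\mathcal L$, then*
$$\Pr\big(D(\Lambda,\hat\Lambda_{\mathcal L,\overline\varphi})\ge2\epsilon\big)\le\delta^{1-c}\exp\big(C(r+\log\log N)\log N\big).$$

*Proof.* Call a profile *bad* if some $\Lambda'$ violates the first claim at that profile. The total count exceeds $w$ with probability at most $e^{(e-1)N-w}$.

Suppose first that $\delta\ge e^{-N}$. The total count then exceeds $3N$ with probability at most $\delta$. When it does not and the profile is bad, Lemma 9 gives
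$$P(X)\le\beta^{-1}(2\delta)^{1-2\gamma}e^{Cd}\sup_{f\in\mathcal F(\mathcal E)}\mathrm{poi}_f(X).$$
By Lemma 10 and Markov's inequality, this event has probability at most $\beta^{-\alpha}\delta^{\alpha(1-2\gamma)}e^{Cd}$. Choose $q$ and $\alpha$ with $\alpha(1-2\gamma)\ge1-c$.

Now suppose $u=\log(1/\delta)>N$. Here we count profiles as in [1]. The total count exceeds $3u$ with probability at most $\delta$. An integer $j$ has at most $e^{3\sqrt j}$ partitions [13], so at most $(3u+1)e^{3\sqrt{3u}}\le Ce^{cu}$ profiles remain. Each bad one has probability at most $2\delta/\beta$. This proves the first claim.

Finally, let $\Lambda'\in\mathcal L$ with $D(\Lambda,\Lambda')\ge2\epsilon$. Every output of the accurate estimator is at distance at least $\epsilon$ from $\Lambda$ or from $\Lambda'$, so their overlap is at most $2\delta$. Apply the first claim with $\beta=1$. □

Taking $\beta<1$ covers estimators that maximize the likelihood only up to a factor $\beta$.

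## III. Lower bounds for Poisson and Bernoulli multiset estimation

Han's worst-case lower bound [8] uses a large family of perturbations of one distribution. To obtain the factor $\log N$ as well, we fit logarithmically many perturbation directions into a single level. In this section $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual vector norms.

**Fact 12.** *(Bentkus [4].) Let $\xi_1,\dots,\xi_k$ be i.i.d. in $\mathbb R^J$ with mean zero and identity covariance. On every convex set, the law of $k^{-1/2}\sum_l\xi_l$ differs from the standard Gaussian law by at most $CJ^{1/4}\mathbb E\|\xi_1\|_2^3/\sqrt k$, where $C$ is absolute.* □

**Lemma 13.** *There is $c_0>0$ such that the following holds for all large $k$. Let $\mu\ge\log k$, with $\mu\le n/2$ in the Bernoulli model. There are a multiset $\Lambda_0$ and a finite family $\mathcal G$ of multisets, each consisting of $k$ processes with mean counts in $[\mu,\mu+\sqrt{\mu\log k}]$, such that:*

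*(a) One test distinguishes $\Lambda_0$ from every member of $\mathcal G$, with error probabilities at most $k^{-c_0}$.*

*(b) When $\overline\varphi\sim\Lambda_0$, some $\Lambda'\in\mathcal G$ has $\Lambda'(\overline\varphi)\ge2\Lambda_0(\overline\varphi)$ with probability $1-o(1)$, uniformly in $\mu$ and $n$.*

*Proof.* Let $J=\lfloor c'\log k\rfloor$, where the absolute constant $c'$ is small enough that every factor $e^{CJ}$ below is at most $k^{0.01}$. Let $\sigma^2\in[\mu/2,\mu]$ be the variance of a count with mean $\mu$. For $0\le i\le J$, let $p_i$ be the count distribution with mean $\mu+\sigma u_i$, where $u_i=i/\sqrt J\le\sigma$. Put $\rho_i=p_i/p_0$. Direct calculation gives $\mathbb E_{p_0}\rho_i^3\le e^{4J}$ and, in the two models respectively,
$$\mathbb E_{p_0}\rho_i\rho_j=e^{u_iu_j}\quad\text{or}\quad(1+u_iu_j/n)^n.$$

In either case the coefficient of $(u_iu_j)^s$ is nonnegative, and it is at least $J^{-s}$ for $s\le J$. Hence $\phi=\sum_{i=1}^Jb_i(\rho_i-1)$ satisfies
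$$\mathbb E_{p_0}\phi^2\ge\sum_{s=1}^J\Big(\sum_ib_i(i/J)^s\Big)^2\ge e^{-CJ}\|b\|_2^2.$$
The last step holds because the Lagrange polynomials for the nodes $0,1/J,\dots,1$ have coefficients of size at most $(4e)^J$.

*Construction.* Let $\Lambda_0$ have $\lceil k^{2/3}\rceil$ processes of each type $p_1,\dots,p_J$, and the rest of type $p_0$. Let $f_0$ be their average distribution. The functions $g_i=(p_i-p_0)/f_0$ have mean zero under $f_0$, and $|g_i|\le k^{1/3}$. By Cauchy–Schwarz and the third-moment bound,
$$\mathbb E_{f_0}\Big(\sum_ib_ig_i\Big)^2\ge\frac{(\mathbb E_{p_0}\phi^2)^2}{\mathbb E_{p_0}[\phi^2f_0/p_0]}\ge e^{-CJ}\|b\|_2^2.$$
So their span has an orthonormal basis $\psi=(\psi_1,\dots,\psi_J)$ in $L^2(f_0)$ whose coefficients in the $g_i$ have size at most $e^{CJ}$. In particular, $\|\psi(z)\|_2\le k^{0.35}$ for all $z$.

For $v\in\{\pm1\}^J$, write $\sqrt k\langle v,\psi\rangle=\sum_ib_ig_i$, so that $|b_i|\le k^{0.51}$. Obtain $\Lambda_v$ from $\Lambda_0$ by changing the number of processes of type $p_i$ by $\lfloor b_i\rfloor$, compensating in type $p_0$. These multisets form $\mathcal G$. Their average distributions are
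$$f_v=f_0\big(1+k^{-1/2}\langle\tilde v,\psi\rangle\big),\qquad\|\tilde v-v\|_2\le Jk^{-1/6}.$$
Thus $f_v/f_0=1+o(1)$ uniformly. Below we also allow $v=\tilde v=0$.

*Reduction to i.i.d. counts.* Let $P_v$ be the law of all $k$ counts, zeros included, in random order. Since $k$ is fixed, this observation is equivalent to the profile. Expanding the square, as in [10], gives
$$1+\chi^2(P_v\|f_v^{\otimes k})=\tfrac{k^k}{k!}\operatorname{per}A,$$
where the entry of $A$ for two processes with distributions $p,p'$ is $\frac1k\sum_zp(z)p'(z)/f_v(z)$. This matrix is doubly stochastic and positive semidefinite. A fraction $w\le2Jk^{-1/3}$ of the processes are not of type $p_0$, so
$$\operatorname{tr}A\le1+\frac{we^J}{1-w}\le1+k^{-0.3}.$$
By Lemma 4(a), the divergence is at most $2k^{-0.3}$. Hence $P_v$ and $f_v^{\otimes k}$ are within $k^{-0.15}$ in total variation.

*Proof of (a).* Under $f_v^{\otimes k}$, the vector $W=k^{-1/2}\sum_l\psi(X_l)$ has mean $\tilde v$, and its covariance is within $o(1)$ of the identity in operator norm. By Fact 12, it is Gaussian up to an error of $k^{-0.1}$ on convex sets. For the Gaussian, the squared norm is within $J/4$ of $J+\|v\|_2^2$ except with probability $e^{-\Omega(J)}$. So the test that rejects $\Lambda_0$ when $\|W\|_2^2>3J/2$ satisfies (a).

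*Proof of (b).* Under $f_0^{\otimes k}$, with probability $1-o(1)$, we have $\|W\|_1\ge0.7J$ and the matrix $\frac1k\sum_l\psi(X_l)\psi(X_l)^\top$ has norm at most $1.01$. The first holds by Fact 12, since $\sqrt{2/\pi}>0.7$. The second holds because the expected squared Frobenius distance from the identity is at most $Jk^{-0.3}$.

Let $v$ be the sign vector of $W$. Since $\log(1+w)\ge w-0.55w^2$ near zero,
$$\log(f_v^{\otimes k}/f_0^{\otimes k})\ge\langle\tilde v,W\rangle-0.56\|\tilde v\|_2^2\ge0.1J.$$
For each fixed $v$, the event $\{f_v^{\otimes k}\ge f_0^{\otimes k},\ P_v<f_v^{\otimes k}/2\}$ has $f_0^{\otimes k}$-probability at most $2k^{-0.15}$, by the total variation bound. The same is true of $\{P_0>2f_0^{\otimes k}\}$. A union bound over the $2^J$ sign vectors shows that $\max_vP_v/P_0\ge e^{0.1J}/4\ge2$ with probability $1-o(1)$ under $f_0^{\otimes k}$, and hence under $P_0$. □

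We now place one such family in each of $r$ well-separated levels.

**Theorem 14.** *For every $\xi>0$ there is $c_2>0$ such that the following holds for all large $N$ and all $\epsilon\in(0,\frac12]$. Let $1\le r\le N^{1/3-\xi}$ be an integer, with $r\le\frac1{15}\sqrt{n/\log N}$ in the Bernoulli model. There are a finite class $\mathcal L$ of multisets, each with $tS_\Lambda\le N$ and exactly $r$ levels, and a metric $D$ on $\mathcal L$, such that:*

*(a) Some estimator is $(\epsilon,e^{-c_2r\log N})$-accurate on $\mathcal L$.*

*(b) For some $\Lambda^*\in\mathcal L$, when $\overline\varphi\sim\Lambda^*$, we have $D(\Lambda^*,\hat\Lambda_{\mathcal L,\overline\varphi})=1$ with probability $1-o(1)$.*

*Proof.* Let $k=\lfloor N/(200r^3L)\rfloor\ge N^\xi$. For each $j\le r$, apply Lemma 13 with $\mu=100j^2L$, and call the resulting $k$ processes group $j$. Their mean counts $\mu'$ satisfy $\sqrt{\mu'/L}\in[10j,10j+\frac12]$, and are at most $n/2$ in the Bernoulli model.

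Let $\Lambda^*$ be the union of the $r$ base multisets $\Lambda_{0,j}$. The other members of $\mathcal L$ are obtained by replacing at least half of the base multisets with members of their families. All members have $r$ levels and expected total count at most $N$. Put $\Lambda^*$ at distance $1$ from every other member, and any two other members at distance $\epsilon/2$.

Let window $j$ consist of the counts $z$ with $|\sqrt{z/L}-10j|<5$. The windows are disjoint and exclude zero. Call a count *stray* if it falls outside the window of its group. By the Chernoff bound, each of the at most $N$ counts is stray with probability at most $N^{-2}$.

(a) Apply test $j$ to the counts in window $j$, answering arbitrarily if there are not exactly $k$ of them. Output $\Lambda^*$ if fewer than $r/4$ tests reject, and any other member otherwise. An error requires at least $r/4$ wrong answers, and a stray count affects at most two windows. So an error requires at least $r/16$ stray counts, or at least $r/8$ tests that err on their own groups. Its probability is at most
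$$N^{-r/16}+2^rk^{-c_0r/8}\le e^{-c_2rL}.$$

(b) With probability at least $1-3/N$, no count is stray and the conditional probability of a stray count given $\overline\varphi$ is below $\frac12$. Writing $\overline\varphi_j$ for the counts in window $j$, we then have
$$\Lambda^*(\overline\varphi)<2\prod_j\Lambda_{0,j}(\overline\varphi_j).$$
By Markov's inequality, with probability $1-o(1)$ the event of Lemma 13(b) occurs in at least half of the groups. Making those replacements gives $\Lambda'\in\mathcal L$ with $\Lambda'(\overline\varphi)\ge2\prod_j\Lambda_{0,j}(\overline\varphi_j)$. So $\Lambda^*$ is not a maximizer. □

Thus any guarantee $\delta^{1-c}e^{d'}$ that holds for all multisets with these $r$ and $N$ must have $d'=\Omega(r\log N)$. This matches Theorem 11 whenever $r\ge\log\log N$.

**Corollary 15.** *Fix $c\in(0,1)$ and $\xi>0$. Let $d^*(n,S)$ be the least exponent with the following property. For every class of Bernoulli multisets with $S_B\le S$, every distance and all $\epsilon,\delta$, the existence of an $(\epsilon,\delta)$-accurate estimator implies that PML is $(2\epsilon,\delta^{1-c}e^{d^*})$-accurate. Then, for large $n$,*
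$$d^*(n,S)=\Theta\big(\sqrt{n\log S}\big)\qquad\text{for all }\ n^{1/2+\xi}\le S\le e^{n/\log^2n}.$$

*Proof.* Take $N=nS$. In this range $L=\Theta(\log S)$ and $L\log L=O(\sqrt{nL})$. The upper bound follows from Theorem 11 and (2). For the lower bound, apply Theorem 14 with $r=\lfloor\frac1{15}\sqrt{n/L}\rfloor$, which satisfies $1\le r\le\sqrt n\le N^{1/(3+2\xi)}$. □

## IV. Distribution estimation and observation time

Poissonization transfers Theorem 11 to the setting of [11], [12]. The sample size grows by a factor $1+o(1)$ when $\log(1/\delta)$ is sublinear in it.

**Corollary 16.** *Let $\mathcal P$ be a class of finite probability multisets that admits an $(\epsilon,\delta)$-accurate estimator from $\ell$ samples. Let $N\ge\max\big(16,(\sqrt\ell+\sqrt{\log(1/\delta)})^2\big)$ be an integer. Given $N$ samples from $p\in\mathcal P$, PML over $\mathcal P$ errs by at least $2\epsilon$ with probability at most*
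$$\delta^{1-c}e^{Cd_N(p)}\le\delta^{1-c}\exp\big(O(N^{1/3}\log^{2/3}N)\big),$$
*where $C$ depends only on $c$, and $p$ is regarded as a Poisson multiset with $t=N$.*

*Proof.* A $\mathrm{poi}(N)$ sample size is below $\ell$ with probability at most $e^{-(\sqrt N-\sqrt\ell)^2}\le\delta$. Subsampling therefore gives an $(\epsilon,2\delta)$-accurate estimator in the Poisson model. All members of $\mathcal P$ have the same sum, so the two models have the same likelihood maximizers. Apply Theorem 11 and condition on the total count being $N$, which has probability at least $1/(e\sqrt N)$. The last inequality follows from (2). □

PML can also be compared with estimators that have only constant confidence, as in [2], [12].

**Corollary 17.** *In either model, suppose that some estimator is $(\epsilon,\frac14)$-accurate on $\mathcal L$ with observation length $t$. With length $Mt$, for an integer $M\ge1$, PML errs by at least $2\epsilon$ at $\Lambda\in\mathcal L$ with probability at most $e^{Cd-M/16}$. Here $C$ is absolute and $d$ is computed for length $Mt$.*

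*Proof.* Distribute each count among $M$ periods according to its conditional law, which does not depend on the parameter. This gives $M$ independent profiles of length $t$. For two members at distance at least $2\epsilon$, a majority vote gives a test with both error probabilities at most $e^{-M/8}$, by Hoeffding's inequality. Their overlap is thus at most $2e^{-M/8}$. Apply the first claim of Theorem 11 with $c=\frac12$ and $\beta=1$. □

Put $N=\max(16,MtS_\Lambda)$. If the true multiset has $s$ distinct parameters, a factor $M$ of order $(s+\log\log N)\log N$ suffices, for every class and every distance. For an arbitrary Bernoulli multiset, (2) shows that $M$ of order $(n+\log\log N)\log N$ suffices. The same reasoning applied to (1) requires $M$ of order $nS_B$.
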